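# Differential Privacy with Few Influential Records: From List Decoding to Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Li, Liu and Wang proposed that private learning should be more accurate when only $k$ of the $n$ records have significant influence on the optimum. We ask how large $k$ can be before this advantage is lost for every private algorithm. For $L$-smooth losses under the Polyak–Łojasiewicz condition with constant $\mu$, the answer depends on $\rho=kL/(n\mu)$ and has sharp thresholds at $1/2$, $1/\sqrt2$ and $1$. Let $G$ bound the gradients, and let the other records have negligible influence. For large $n$ and large dimension, the minimax excess empirical risk, in units of $G^2/(\mu n^2\epsilon^2)$, is successively exponentially small, constant, of order $\log^2(L/\mu)$, and polynomial in the dimension. For convex losses the middle threshold disappears. The main tool is a sharp list-decoding bound for nonlinear gradient maps, proved with electrical networks.

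## 1 Introduction

Differential privacy (DP) limits what a trained model reveals about one record, and its cost usually grows with the dimension $m$ of the model. For strongly convex empirical risk minimization (ERM), the optimal excess risk is of order $mG^2/(\mu n^2\epsilon^2)$ up to logarithms [2]. The same dependence on $m$ and $n$ holds under the Polyak–Łojasiewicz (PL) condition [3, 4].

These bounds ignore how influence is distributed among the records. Kang et al. [1] use the influence function to single out $k$ significant records, and state a bound that is smaller by the factor $k/n$. This raises a question about the problem itself: *what is the best excess risk of a private algorithm on datasets with at most $k$ influential records?*

We find that the risk changes in jumps as $k$ grows. Our contributions are the following.

First, we bound the number of well-separated minimizers of such datasets near any given dataset. With $\rho=kL/(n\mu)$, this number is essentially $1/(1-\rho)$ for convex losses. For non-convex losses it is essentially $1/(1-2\rho^2)$ when $\rho<1/\sqrt2$, and polynomial in $L/\mu$ when $1/\sqrt2\le\rho<1$.

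Second, we turn these bounds into algorithms that are private on all datasets. For every $\rho<1$, the factor $m$ disappears from the rate, even under pure DP and with $k$ linear in $n$.

Third, we prove matching lower bounds, and show that the dependence on $m$ returns at exactly $\rho=1$. The results are information-theoretic: our algorithms are not computationally efficient.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main theorem and proves the list size bounds. Sections 5 and 6 give the algorithms and the lower bounds. Section 7 compares rates, and Section 8 concludes.

## 2 Related Work

Tight rates for convex DP-ERM are given in [2], and PL objectives are treated in [3, 4]. Dimension-free bounds are known under structural assumptions, such as generalized linear losses [5]. Apart from [1], the closest work is that of Asi et al. [6]. They obtain nearly exponential rates for convex interpolation problems, which correspond to $k=0$.

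Our algorithms use known components. These are the exponential mechanism [8], inverse sensitivity scores [9] as used in reductions from robustness to privacy [10, 11], and greedy private covering [12]. Our second algorithm is a variant of stability-based release [13] and of the choosing mechanism [14]. Private list-decodable mean estimation, where the list is the final output, is studied in [15].

The case of a list of size one is related to redundancy in Byzantine optimization [16]. Our convex list bound has the form of the generalized Singleton bound [17], which Chen and Zhang [18] attain, up to a small slack, for linear codes built from subspace designs. Their argument uses linearity, whereas our gradient maps are nonlinear. The conductances in our proof come from graph Laplacian estimation [19].

## 3 Preliminaries

### 3.1 Notations and Assumptions

The parameter space $\mathcal C\subset\mathbb R^m$ is a closed Euclidean ball of radius $r$, and $\mathcal D$ is the data universe. Each loss $\ell(\cdot,z)$ is $L$-smooth on $\mathbb R^m$ and satisfies $\|\nabla\ell(\theta,z)\|\le G$ on $\mathcal C$. For $D=(z_1,\dots,z_n)$, put
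$$F_D(\theta)=\frac1n\sum_{i}\ell(\theta,z_i),\qquad e_D(\theta)=F_D(\theta)-\inf F_D .$$
We write $\operatorname{dist}$ for Hamming distance between datasets, with $\operatorname{dist}(D,\emptyset)=n$.

**Definition 1 (Few influential records).** For an integer $k\ge0$ and $\tau\ge0$, the class $\mathcal H$ consists of the datasets $D$ such that:

1. $\|\nabla F_D\|^2\ge2\mu e_D$ on $\mathbb R^m$, and $F_D$ has a unique minimizer $\theta_D$, which lies in $\mathcal C$;
2. at most $k$ indices satisfy $\|\nabla\ell(\theta_D,z_i)\|>\tau$.

**Remark 1.** The influence function [7] used in [1] is $c_z=\frac1nH^{-1}\nabla\ell(\theta_D,z)$, where $H=\nabla^2F_D(\theta_D)$. Since $\mu I\preceq H\preceq LI$, we have $n\mu\|c_z\|\le\|\nabla\ell(\theta_D,z)\|\le nL\|c_z\|$. Thus $\tau$ is an influence threshold measured in gradient units.

Throughout, $0<\epsilon\le1$ and
$$\kappa=\frac L\mu,\qquad N=\frac n\kappa,\qquad \rho=\frac kN,\qquad u=\frac G{n\epsilon}.$$
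It takes at least $N$ records to supply the total curvature $n\mu$.

**Lemma 1.** Let $D,D'\in\mathcal H$.

(a) $e_D(\theta)\ge\frac\mu2\|\theta-\theta_D\|^2$. Also $e_D\le G^2/(2\mu)$ on $\mathcal C$, and $r\le G/\mu$.

(b) $\sqrt{e_D}$ is $\sqrt{L/2}$-Lipschitz.

(c) On $\mathcal C$, we have $\sqrt{e_D}\le\sqrt{e_{D'}}+3G\operatorname{dist}(D,D')/(n\sqrt\mu)$.

*Proof.* (a) The first claim is quadratic growth [20], and the second is the PL inequality. Applying both at a point of $\mathcal C$ at distance at least $r$ from $\theta_D$ gives the third.

(b) Smoothness gives $\|\nabla F_D\|^2\le2Le_D$, and hence $e_D(y)\le(\sqrt{e_D(x)}+\sqrt{L/2}\,\|x-y\|)^2$.

(c) Let $t=\operatorname{dist}(D,D')$. The function $F_D-F_{D'}$ is $2Gt/n$-Lipschitz on $\mathcal C$. By (a), $e_D(\theta)\le e_{D'}(\theta)+\frac{2Gt}n\sqrt{2e_D(\theta)/\mu}$. Solve this for $\sqrt{e_D(\theta)}$. ∎

### 3.2 Differential Privacy

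An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\mathbb P[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'\in\mathcal D^n$ at distance one. We set $d=m$ if $\delta=0$, and $d=\sqrt m$ otherwise.

Suppose that a score $q\ge0$ on $P$ candidates changes by at most one between adjacent datasets. Sampling with weights $e^{-sq}$ is then $(2s,0)$-DP [8]. If some candidate has score zero, the sampled score satisfies
$$\mathbb P[q\ge t]\le Pe^{-st},\qquad \mathbb E q^2=O(s^{-2}\log^2P).\tag{1}$$
The second bound includes $P=1$, where $q=0$.

**Definition 2 (Minimax excess risk).** Let
$$\mathfrak R=\sup_{(\mathcal C,\mathcal D,\ell)}\ \inf_{\mathcal A\ (\epsilon,\delta)\text{-DP}}\ \sup_{D\in\mathcal H}\ \mathbb E\,e_D(\mathcal A(D)).$$
Define $\mathfrak R_{\rm cvx}\le\mathfrak R$ in the same way, with every $\ell(\cdot,z)$ convex. Accuracy is required only on $\mathcal H$, but privacy is required everywhere.

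## 4 Sharp Thresholds and List Size Bounds

### 4.1 Excess Empirical Risk

**Theorem 1.** For every $\rho>0$ there is a constant $C=C(\rho)$ with the following property. Suppose that $k=\rho N$, $8\le\kappa\le m$, $0\le\delta\le1/n$, $0\le\tau\le du$ and $n\epsilon\ge\kappa^Cm\log m$. Define $\psi$ by the table.

| Range | $\psi$ for $\mathfrak R$ | $\psi$ for $\mathfrak R_{\rm cvx}$ |
|---|---|---|
| $\rho<1/2$ | $0$ | $0$ |
| $1/2\le\rho<1/\sqrt2$ | $1$ | $1$ |
| $1/\sqrt2\le\rho<1$ | $\log^2\kappa$ | $1$ |
| $\rho\ge1$ | $d^2$ | $d^2$ |

Then the minimax risk is at least $(\tau^2+\psi u^2)/(C\mu)$. For $\rho<1$ it is at most $C(\tau^2+\psi u^2)/\mu$, plus, in the first row only, a term $(CG^2/\mu)\,e^{-n\epsilon/(C\kappa m)}$.

The proof is completed in Section 6.3.

**Remark 2.** For $\delta=0$, the last row is tight up to a logarithmic factor. Apply the exponential mechanism with score $n\|\nabla F_D\|/(2G)$ to a $(u/L)$-net of $\mathcal C$. By the PL inequality, the risk is $O(m^2u^2\log^2(\kappa n\epsilon)/\mu)$.

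### 4.2 The Number of Nearby Minimizers

**Theorem 2.** Let $0<\xi\le1/12$, and suppose that $\bar\rho=(\rho+\xi)/(1-6\xi)<1$. Let $D\in\mathcal D^n$ be arbitrary. Let $D_1,\dots,D_M\in\mathcal H$ lie within distance $\xi N$ of $D$ and satisfy
$$e_{D_b}(\theta_{D_a})>\frac{\tau^2}{\mu\xi^2}\qquad\text{for all }a<b.\tag{2}$$

(i) If the losses are convex, then $M\le1/(1-\bar\rho)$.

(ii) If $\bar\rho<1/\sqrt2$, then $M\le1/(1-2\bar\rho^2)$.

(iii) In all cases, $M\le(2\kappa)^{C(\bar\rho)}$.

For $\tau=0$, condition (2) says only that the minimizers are distinct.

We prepare the proof with two geometric lemmas. Let $X\subset\mathbb R^m$ be finite. Call maps $g_1,\dots,g_n:X\to\mathbb R^m$ *$K$-sparse* if each set $S_x=\{i:g_i(x)\ne0\}$ has at most $K$ elements. For a pair $x,y\in X$, write $\Delta=x-y$ and $\Delta g_i=g_i(x)-g_i(y)$.

**Lemma 2.** If $|X|=M\ge2$ and the maps are $K$-sparse, then some pair $x\ne y$ satisfies
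$$\sum_i\Big(2\langle\Delta g_i,\Delta\rangle-\|\Delta g_i\|^2\Big)\le\frac{KM}{M-1}\|\Delta\|^2 .$$

*Proof.* Put conductances $w_{xy}\ge0$ on the unordered pairs of $X$. Let $\mathcal E_w(f)=\sum w_{xy}\|f(x)-f(y)\|^2$, and let $T(w)$ be the sum, over spanning trees, of the product of their conductances. For a connected network with effective resistances $R_{xy}$, we use three classical facts [21, 22].

- *Kirchhoff's formula:* $\partial\log T/\partial w_{xy}=R_{xy}$.
- *Foster's theorem:* $\sum w_{xy}R_{xy}=M-1$.
- *Kron reduction:* every nonempty $I\subseteq X$ carries a connected network $w'\ge0$ that has the same effective resistances between points of $I$ and satisfies $\mathcal E_w(f)\ge\mathcal E_{w'}(f|_I)$ for all $f$.

Choose $w\ge0$ to maximize $\log T(w)-\mathcal E_w(\mathrm{id})$. This function is upper semicontinuous and tends to $-\infty$ at infinity. So a maximizer exists, and it is connected because $T(w)>0$. Optimality gives $R_{xy}\le\|x-y\|^2$ for all pairs, with equality when $w_{xy}>0$. By Foster's theorem, $\mathcal E_w(\mathrm{id})=M-1$.

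Let $I_i$ be the zero set of $g_i$. The map $\mathrm{id}-g_i$ is the identity on $I_i$. Reducing the network to $I_i$ and applying Foster's theorem there gives
$$\mathcal E_w(\mathrm{id}-g_i)\ge\sum w'_{xy}\|x-y\|^2\ge\sum w'_{xy}R_{xy}=|I_i|-1 .$$
The resulting bound is trivial if $I_i$ is empty. Therefore
$$\sum_i\big(\mathcal E_w(\mathrm{id})-\mathcal E_w(\mathrm{id}-g_i)\big)\le\sum_i(M-|I_i|)\le KM=\frac{KM}{M-1}\,\mathcal E_w(\mathrm{id}).$$
This is the $w$-weighted sum of the claimed inequality over all pairs, so at least one pair satisfies it. ∎

**Lemma 3.** Let $0<\eta<1$, $0<A\le n$ and $K\le(1-\eta)A$. Suppose that the maps are $K$-sparse and $1$-Lipschitz, and that all pairs satisfy
$$\sum_i\langle\Delta g_i,\Delta\rangle\ge A\|\Delta\|^2.\tag{3}$$
Then $|X|\le(2n/A)^{C(\eta)}$.

*Proof.* Put $\beta=\eta^2/100$, $\sigma=\eta A/(10n)$ and $\pi=\sigma\beta/2$.

*Step 1: if a nonempty $Y\subseteq X$ lies in a ball of radius $s$, then at least $\pi|Y|$ of its points lie in a ball of radius $e^{-\beta/4}s$.*

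Translate the points, and rescale the points and the maps together, so that $Y$ lies in the unit ball. For nonempty $J\subseteq Y$, let $\bar y_J$ be its mean and $V_J=\mathbb E_J\|y-\bar y_J\|^2$. Then $V_J\le1-\|\bar y_J\|^2$. Call $J$ *large* if $|J|\ge\sigma|Y|$.

Suppose that every large $J$ has $V_J>1-\beta$, and hence $\|\bar y_J\|<\eta/10$. Let $J_i$ be the support of $g_i$ in $Y$, and let $p_i=|J_i|/|Y|$, so that $\sum p_i\le K$. For nonempty $J_i$,
$$\begin{aligned}\mathbb E_Y\langle g_i(y),y-\bar y_Y\rangle&=p_i\Big(\mathbb E_{J_i}\langle g_i(y),y-\bar y_{J_i}\rangle+\langle\mathbb E_{J_i}g_i,\ \bar y_{J_i}-\bar y_Y\rangle\Big)\\&\le p_i\big(1+2\|\bar y_{J_i}-\bar y_Y\|\big).\end{aligned}$$
Indeed, the first term is at most $V_{J_i}\le1$ by the Lipschitz property. The second vanishes if $J_i=Y$. Otherwise $g_i$ has a zero in $Y$, so $\|g_i\|\le2$ on $Y$.

The last expression is at most $p_i(1+2\eta/5)$ if $J_i$ is large, and at most $p_i+4\sigma$ otherwise. Averaging (3) over two independent points of $Y$ now gives
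$$A(1-\beta)<AV_Y\le K(1+2\eta/5)+4\sigma n\le A(1-\eta/5),$$
a contradiction. So some large $J$ has $V_J\le1-\beta$. By Markov's inequality, at least a fraction $\beta/2$ of $J$ lies within distance $\sqrt{1-\beta/2}\le e^{-\beta/4}$ of $\bar y_J$.

*Step 2: there are few scales.*

Put $I(Y)=\bigcap_{y\in Y}S_y$ and $h=\lceil(4/\beta)\log(8/\eta)\rceil$. Let $Y$ have diameter $s>0$. Applying Step 1 $h$ times gives $Y'\subseteq Y$ with $|Y'|\ge\pi^h|Y|$ and diameter at most $\eta s/4$.

Choose $x\in Y'$ and $y\in Y$ with $\|x-y\|\ge s/2$. If $i\notin S_y\cup I(Y')$, then $g_i$ vanishes at $y$ and somewhere on $Y'$, so $\|\Delta g_i\|\le\eta\|\Delta\|/2$. At most $K$ of these indices have $\Delta g_i\neq0$. By (3) and the inclusion $I(Y)\subseteq S_y\cap I(Y')$,
$$A\le|S_y\cup I(Y')|+\eta K/2\le K+|I(Y')|-|I(Y)|+\eta K/2 .$$
Hence $|I(Y')|\ge|I(Y)|+\eta A/2$.

Since $|I(\cdot)|\le K<A$, this process, started at $X$, reaches a single point within $2/\eta$ rounds. Thus $|X|\le\pi^{-2h/\eta}$, where $\pi^{-1}=2000n/(\eta^3A)$. ∎

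*Proof of Theorem 2.* Assume $M\ge2$. By (2), the set $X=\{\theta_{D_1},\dots,\theta_{D_M}\}$ has $M$ elements. Let $z_i$ be the records of $D$, let $\Pi$ be the projection onto the ball of radius $\tau$ about the origin, and define
$$g_i(x)=\tfrac1L(\mathrm{id}-\Pi)\big(\nabla\ell(x,z_i)\big).$$
These maps are $1$-Lipschitz because $\mathrm{id}-\Pi$ is. They are $K$-sparse with $K=k+\xi N$. Put $A=(1-6\xi)N$, so that $K/A=\bar\rho$.

Fix $x=\theta_{D_a}$ and $y=\theta_{D_b}$ with $a\neq b$, and put $\Gamma=e_{D_a}(y)+e_{D_b}(x)$. Lemma 1(a) gives $\Gamma\ge\mu\|\Delta\|^2$. Together with (2), this gives $\tau\|\Delta\|\le\xi\Gamma$.

For a function $f$, let $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Then $B_{F_{D_a}}(y,x)=e_{D_a}(y)$. By smoothness, replacing one record changes this quantity by at most $L\|\Delta\|^2/n$. So $B_{F_D}(y,x)\ge e_{D_a}(y)-\xi\mu\|\Delta\|^2$. Adding the symmetric inequality yields
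$$Q:=\tfrac nL\langle\nabla F_D(x)-\nabla F_D(y),\Delta\rangle\ge(1-2\xi)\tfrac nL\Gamma .$$
Subtracting $\Pi$ moves each gradient by at most $\tau$, so
$$\sum_i\langle\Delta g_i,\Delta\rangle\ge Q-2\xi\tfrac nL\Gamma\ge A\|\Delta\|^2.\tag{4}$$

(i) Gradients of convex smooth functions are cocoercive, which gives $\sum_i\|\Delta g_i\|^2\le Q$. For every pair, the left side in Lemma 2 is therefore at least $Q-4\xi\frac nL\Gamma\ge A\|\Delta\|^2$. Thus $1-1/M\le\bar\rho$.

(ii) Sparsity and the Lipschitz property give $\sum_i\|\Delta g_i\|^2\le2K\|\Delta\|^2$. Apply Lemma 2 to the maps $\frac A{2K}g_i$ and use (4). This gives $A^2/(2K)\le KM/(M-1)$, that is, $1-1/M\le2\bar\rho^2$.

(iii) Apply Lemma 3 with $\eta=1-\bar\rho$, noting that $n/A\le2\kappa$. ∎

## 5 Private Learning from a Short List

### 5.1 Algorithms

Let $\rho<1$ and $\mathcal H\neq\emptyset$, and fix $\xi$ as in Theorem 2. In this section, $M$ is the integer part of the best applicable bound in that theorem. Set
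$$\omega=\exp\Big(-\frac{\epsilon\xi N}{16Mm}\Big),\qquad \alpha=\frac{\max\{2\tau/\xi,\ G\omega\}^2}\mu,\qquad \nu=\sqrt{\frac\alpha{2L}} .$$
By Lemma 1(a), $\mathcal C$ has a $\nu$-net $\mathcal N\subset\mathcal C$ of size at most $(1+2r/\nu)^m\le(4\sqrt\kappa/\omega)^m$.

The first algorithm builds a list that covers the nearby minimizers and then selects from it. The dimension affects only the sample size needed to build the list.

> **Algorithm 1 (List, then select).**
>
> 1. For $s=1,\dots,M$:
>    - Let $\mathcal H_s=\{D'\in\mathcal H: e_{D'}(\lambda_a)>\alpha\text{ for all }a<s\}$.
>    - For $\lambda\in\mathcal N$, let $q_s(\lambda)=\operatorname{dist}\big(D,\{D'\in\mathcal H_s:\|\theta_{D'}-\lambda\|\le\nu\}\big)$.
>    - Sample $\lambda_s\in\mathcal N$ with weights $e^{-\epsilon q_s/(4M)}$.
> 2. Let $q(s)=\operatorname{dist}\big(D,\{D'\in\mathcal H:e_{D'}(\lambda_s)\le\alpha\}\big)$.
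> 3. Sample $s\in\{1,\dots,M\}$ with weights $e^{-\epsilon q(s)/4}$, and return $\lambda_s$.

When $\tau=0$ and $\delta>0$, the dimension can also be removed from the sample size.

> **Algorithm 2 (Select an exact minimizer).**
>
> 1. For $x\in\mathcal C$, let $q_D(x)=\operatorname{dist}\big(D,\{D'\in\mathcal H:\theta_{D'}=x\}\big)$.
> 2. Give weight $e^{-\epsilon q_D(x)/2}$ to each $x$ with $q_D(x)\le\xi N$.
> 3. Give weight $3\zeta/\delta$ to a symbol $\bot$, where $\zeta=2Me^{-\epsilon\xi N/2}$.
> 4. Sample with these weights and return the result, replacing $\bot$ by the center of $\mathcal C$.

By Theorem 2, at most $M$ points receive weight in line 2, for every input $D$.

### 5.2 Privacy Guarantees

**Theorem 3.** Algorithm 1 is $(\epsilon,0)$-DP. For $\tau=0$, Algorithm 2 is $(\epsilon,\delta)$-DP.

*Proof.* Given the earlier samples, each score in Algorithm 1 is the distance to a fixed set and has sensitivity one. Composition gives the total $M\cdot\epsilon/(2M)+\epsilon/2=\epsilon$.

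For Algorithm 2, let $w_D$ be the weight measure and $Z_D\ge3\zeta/\delta$ its total mass. Let $D,D'$ be adjacent. A point that is weighted under $D$ but not under $D'$ has $q_D>\xi N-1$, so such points have total weight at most $\zeta$. Hence $w_D(S)\le e^{\epsilon/2}w_{D'}(S)+\zeta$ for all $S$. By symmetry, $Z_{D'}/Z_D\le e^{\epsilon/2}+\delta/3$. Therefore
$$\frac{w_D(S)}{Z_D}\le e^{\epsilon/2}\frac{w_{D'}(S)}{Z_{D'}}\Big(e^{\epsilon/2}+\frac\delta3\Big)+\frac\delta3\le e^\epsilon\frac{w_{D'}(S)}{Z_{D'}}+\delta.\qquad∎$$

### 5.3 Utility Analysis

**Theorem 4.** Let $D\in\mathcal H$. The following bounds hold with absolute constants.

(i) If $\omega\le1/(4M\kappa)$, the expected excess risk of Algorithm 1 is
$$O\Big(\frac{\tau^2/\xi^2+u^2\log^2M+G^2\omega^2}\mu\Big).$$

(ii) If $\tau=0$, the expected excess risk of Algorithm 2 is
$$O\Big(\frac{u^2\log^2M+G^2(M/\delta)\,e^{-\epsilon\xi N/2}}\mu\Big).$$
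When $M=1$, it returns $\theta_D$ exactly with probability at least $1-6e^{-\epsilon\xi N/2}/\delta$.

*Proof.* (i) Say that round $s$ *fails* if $D\in\mathcal H_s$ and $q_s(\lambda_s)>\xi N$. If $D\in\mathcal H_s$, some net point has score zero. By (1), the probability that any round fails is at most
$$M|\mathcal N|\,\omega^{4m}\le M(4\sqrt\kappa)^m\omega^{3m}\le\omega^2 .$$
By Lemma 1(a), failures contribute $O(G^2\omega^2/\mu)$.

Suppose that no round fails. We claim that $e_D(\lambda_s)\le\alpha$ for some $s$. Otherwise $D\in\mathcal H_s$ in every round, so there are $D_s\in\mathcal H_s$ with $\operatorname{dist}(D,D_s)\le\xi N$ and $\|\theta_{D_s}-\lambda_s\|\le\nu$. Put $D_{M+1}=D$. For $a<b\le M+1$, Lemma 1(b) gives
$$\sqrt{e_{D_b}(\theta_{D_a})}\ge\sqrt{e_{D_b}(\lambda_a)}-\nu\sqrt{L/2}>\frac{\sqrt\alpha}2\ge\frac\tau{\xi\sqrt\mu}.$$
These $M+1$ datasets contradict Theorem 2, which proves the claim.

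Some index therefore has score zero in line 2. For the selected index $s$, Lemma 1(c) gives
$$\sqrt{e_D(\lambda_s)}\le\sqrt\alpha+\frac{3Gq(s)}{n\sqrt\mu}.$$
If the set defining $q(s)$ is empty, then $q(s)=n$ and this follows from Lemma 1(a). Squaring and applying (1) proves (i).

(ii) The point $\theta_D$ has weight one, so $\bot$ has probability at most $3\zeta/\delta$. Any other output $x$ satisfies $e_D(x)\le9G^2q_D(x)^2/(\mu n^2)$ by Lemma 1(c). On these outputs the score obeys (1) with $P=M$ and $s=\epsilon/2$. If $M=1$, the only such output is $\theta_D$. ∎

## 6 Lower Bounds

In this section, $c>0$ and $C_0$ are absolute constants, and $\delta\le1/n$. Every empirical risk that we construct has Hessian exactly $\mu I$.

### 6.1 The Thresholds $1/2$ and $1/\sqrt2$

**Theorem 5.** Let $M$ be an integer with $2\le M\le\min\{m+1,\kappa/4\}$, let $N\epsilon\ge C_0\log M$, and let $\tau\ge0$.

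(i) If $\rho\ge1-1/M$, then $\mathfrak R_{\rm cvx}\ge cu^2\log^2M/\mu$.

(ii) If $2\rho^2\ge1-1/M$, then $\mathfrak R\ge cu^2\log^2M/\mu$.

The non-convex construction relies on an extension theorem of Wells.

**Lemma 4 ([23]; see [24, Theorem 3.4]).** Suppose that points $x_a\in\mathbb R^m$, values $t_a$ and vectors $v_a$ satisfy, for all $a,b$,
$$\big|t_a-t_b-\tfrac12\langle v_a+v_b,x_a-x_b\rangle\big|\le\tfrac14\big(\|x_a-x_b\|^2-\|v_a-v_b\|^2\big).$$
Then some $1$-smooth function $f$ on $\mathbb R^m$ has $f(x_a)=t_a$ and $\nabla f(x_a)=v_a$ for all $a$.

*Proof of Theorem 5.* Put $\gamma=M/(M-1)$ in case (i), and $\gamma=\sqrt{2M/(M-1)}$ in case (ii). In both cases $1<\gamma\le2$ and $k\ge N/\gamma$.

Let $j=\lceil\log M/(5\epsilon)\rceil$, so that $j\le2N/C_0$. Let $\mathcal C$ be the ball of radius $r=jG/(n\mu)$ about the origin. Let $x_1,\dots,x_M$ be the vertices of a regular simplex centered at the origin, with $\|x_a\|=r$. Then $\langle x_a,x_b\rangle=-r^2/(M-1)$ for $a\ne b$.

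We need $1$-smooth functions $f_1,\dots,f_M$ with
$$\nabla f_a(x_a)=\gamma x_a,\qquad\nabla f_a(x_b)=0\quad(b\ne a).$$
In case (i), take $f_a(\theta)=\frac12\big(\langle\theta,x_a\rangle/r+r/(M-1)\big)^2$. In case (ii), prescribe $f_a(x_a)=\frac{\gamma r^2M}{2(M-1)}$ and $f_a(x_b)=0$. The left side in Lemma 4 is then zero. The right side is nonnegative because $\gamma r=\|x_a-x_b\|$.

Put $k'=\lfloor N/\gamma\rfloor-j\ge1$ and $N'=\gamma k'$, so that $N-4j\le N'\le N$. The function
$$f_0(\theta)=\frac{N'}2\|\theta\|^2-k'\sum_{a=1}^Mf_a(\theta)$$
is $(M+1)N$-smooth and has zero gradient at every vertex. In case (i) it is convex, since its Hessian is $N'$ times the projection onto the orthogonal complement of the span of the vertices.

Let $n'=n-Mk'-5j$. Since $n\ge4MN$, we have $n'\ge(M+1)N$. The dataset $D_a$ consists of the following losses:

- $k'$ copies of $Lf_b$, for each $b=1,\dots,M$;
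- $n'$ copies of $Lf_0/n'$;
- $4j$ copies of $\frac{L(N-N')}{8j}\|\theta-x_a\|^2$;
- $j$ copies of $-\frac{LN'}j\langle x_a,\theta\rangle$.

All of them are $L$-smooth, and in case (i) all are convex. The linear losses have gradient norm at most $LNr/j=G$. Each other loss has a stationary point in $\mathcal C$, so its gradient norm on $\mathcal C$ is at most $2Lr\le G$.

Summing the losses gives $e_{D_a}(\theta)=\frac\mu2\|\theta-x_a\|^2$. Only $k'+j\le k$ gradients are nonzero at $x_a$, so $D_a\in\mathcal H$. Any two of these datasets are within distance $5j$.

The open balls of radius $r/\sqrt2$ about the vertices are disjoint. Given a private algorithm, let $p$ be the maximum over $a$ of the probability that its output on $D_a$ misses the ball about $x_a$. Group privacy, applied between $D_1$ and each other $D_a$, gives
$$p\ge(M-1)\big(e^{-5j\epsilon}(1-p)-5j\delta\big)\ge\frac{1-p}{2e^5}-\frac{5j}{4N}.$$
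For large $C_0$, this bounds $p$ below by an absolute constant. The risk is at least $p\mu r^2/4$, and $r\ge u\log M/(5\mu)$. ∎

**Remark 3.** The construction shows that bounds (i) and (ii) of Theorem 2 are exact in the limit $\xi\to0$. It also gives the growth of the risk near the thresholds. Take $\tau=0$, take $\kappa$ and $m$ large in terms of $\rho$, and then take $n$ large. Theorems 4 and 5 give, with absolute constants,
$$\mathfrak R_{\rm cvx}\asymp\frac{u^2}\mu\log^2\frac1{1-\rho}\quad\Big(\tfrac12\le\rho<1\Big),\qquad \mathfrak R\asymp\frac{u^2}\mu\log^2\frac1{1-2\rho^2}\quad\Big(\tfrac12\le\rho<\tfrac1{\sqrt2}\Big).$$

### 6.2 The Threshold $1$ and the Role of $\tau$

**Theorem 6.** Let $j=\lceil d/\epsilon\rceil$ and $N\ge C_0j$.

(i) If $k\ge j$, then $\mathfrak R_{\rm cvx}\ge c\min\{\tau,du\}^2/\mu$.

(ii) If $\rho\ge1$, then $\mathfrak R_{\rm cvx}\ge cd^2u^2/\mu$, even for $\tau=0$.

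We reduce from the standard packing and fingerprinting bounds for sums.

**Lemma 5 ([25, 26]; see also [2, Lemma 5.1]).** There is an absolute constant $c_1>0$ with the following property. If $j=\lceil d/\epsilon\rceil$ and $\delta\le c_1/j$, then every $(\epsilon,\delta)$-DP estimator of the sum of $j$ vectors in the unit ball of $\mathbb R^m$ has worst-case mean squared error at least $c_1j^2$.

*Proof of Theorem 6.* Let $\mathcal C$ be the ball of radius $G/(2L)$ about the origin. Fix an integer $s\in[N,n]$ and a number $G'\le G/2$. Give the first $s$ records the losses
$$\frac{n\mu}{2s}\|\theta\|^2-\langle v_i,\theta\rangle,$$
where $\|v_i\|\le G'$ for $i\le j$, and $v_i=0$ for $i>j$. Give the other records the zero loss.

These losses are convex and $L$-smooth, with gradient norm at most $G$ on $\mathcal C$. The minimizer $\theta_D=\sum v_i/(n\mu)$ lies in $\mathcal C$, and $e_D(\theta)=\frac\mu2\|\theta-\theta_D\|^2$. By Lemma 5, every private algorithm has risk at least $c_1(jG'/n)^2/(2\mu)$ on one of these datasets.

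For (i), take $s=n$ and $G'=\min\{G/2,n\tau/j\}$. Each record $i>j$ has gradient norm $\mu\|\theta_D\|\le\tau$ at the minimizer, so the datasets lie in $\mathcal H$.

For (ii), take $s=\lceil N\rceil\le k$ and $G'=G/2$. Only $s$ losses are nonzero, so the datasets again lie in $\mathcal H$. ∎

### 6.3 Proof of Theorem 1

For the upper bounds, choose $\xi=\xi(\rho)$ so small that $\bar\rho$ lies in the same row of the table as $\rho$. By Theorem 2, $M=1$ in the first row and $M=O_\rho(1)$ in the second. In the third row, $M=O_\rho(1)$ for convex losses and $M\le\kappa^{O_\rho(1)}$ in general. Since $8\le\kappa\le m$, the sample size condition with large $C$ gives $\omega\le1/(n\epsilon)\le1/(4M\kappa)$. The bounds follow from Theorems 3 and 4(i).

For the lower bounds, Theorem 6(i) gives the term $\tau^2/\mu$, and Theorem 6(ii) gives the last row. For $\rho\ge1/2$, Theorem 5(i) with $M=2$ gives the term $u^2/\mu$. For $\rho\ge1/\sqrt2$ and general losses, Theorem 5(ii) with $M=\lfloor\kappa/4\rfloor$ gives $u^2\log^2\kappa/\mu$. The size conditions of these theorems hold when $C$ is large. ∎

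## 7 Comparison with Related Work

The table lists excess risk bounds under approximate DP, each under the hypotheses of its source.

| Result | Convexity needed | Influence assumption | Bound |
|---|---|---|---|
| [2] | strong convexity | none | $\tilde\Theta(mu^2/\mu)$ |
| [4] | no | none | $\tilde O(\kappa mu^2/\mu)$ |
| [6] (population risk) | yes | $k=\tau=0$ | privacy term $e^{-\tilde\Theta(n\epsilon/(\kappa\sqrt m))}$ |
| [1], as stated | no | $k$ significant records | $\tilde O_{L,\mu}(\frac knmu^2)$ |
| Theorem 1 | no | $1/2\le\rho<1/\sqrt2$ | $\Theta_\rho((\tau^2+u^2)/\mu)$ |
| Theorem 1 | no | $1/\sqrt2\le\rho<1$ | $\Theta_\rho((\tau^2+u^2\log^2\kappa)/\mu)$ |
| Theorem 1 | yes | $1/2\le\rho<1$ | $\Theta_\rho((\tau^2+u^2)/\mu)$ |

For $\tau=O(u)$ and $\rho<1$, our bounds remove the factor $m$ from the known rates. Compared with [6], they allow non-convex losses and linearly many influential records.

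We use no theorem of [1], and our results qualify its stated bound. Fix all parameters except $n$, and take $\delta=1/n$, $k=\lceil\sqrt m/\epsilon\rceil$ and $\tau=\sqrt m\,u$. All but $k$ records then have influence $O(n^{-2})$, yet Theorem 6(i) gives risk $\Omega(n^{-2})$. If influence of this size counts as insignificant, no private algorithm attains a rate $\tilde O(k/n^3)$.

The condition $\rho<1$ also shows which kind of heterogeneity helps. Suppose that the non-influential losses are constant near the optimum, as for points strictly beyond the margin of a squared hinge loss. Quadratic growth then forces $kL\ge n\mu$, that is, $\rho\ge1$. Our improvement comes from records that supply curvature while having small gradients.

## 8 Conclusions

We determined how the cost of privacy depends on the number of influential records when this number is proportional to $n\mu/L$. The thresholds $1/2$ and $1$ are the unique-decoding and list-decoding radii of the gradient maps. Non-convex losses add a third threshold at $1/\sqrt2$, even when their sum is an exact quadratic. Our algorithms need the parameters of the class and search over datasets. Efficient algorithms, adaptation to unknown $k$ and $\tau$, and the corresponding population risk remain open.
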